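\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}
\newcommand{\LL}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\ii}{\mathbf i}
\newcommand{\jj}{\mathbf j}
\newcommand{\cl}[1]{\textsf{#1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\bs}{b_{\rm sv}}
\newcommand{\bh}{b_{\rm h}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Exa}[Thm]{Example}

\begin{document}

\title{Singular Value Decomposition over Finite Dimensional Real $*$-Algebras: A Complete Classification}
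\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrices over the dual numbers, the dual complex numbers and the dual quaternions have singular value decompositions (SVDs), although these algebras contain nilpotent elements. In this paper, we determine all finite dimensional unital associative real algebras with involution over which every matrix has an SVD. We do the same for the unitary diagonalization of Hermitian matrices. No positivity, commutativity or semisimplicity is assumed. There is a dichotomy. If the algebra is a product of real, complex or quaternion matrix algebras with conjugate transposition and of members of ten explicit families, then unitary transformations split every matrix into blocks of bounded size. Otherwise, some $n\times n$ matrices need a block of size proportional to $n$. The local algebras with an SVD are $\R$, $\C$, $\HH$ and five infinite families. An algebra has an involution for which the SVD exists if and only if all its one-sided ideals are principal. Among the local algebras with an SVD, and for the norm that extends the dual Frobenius norm, an Eckart-Young like theorem holds exactly for the truncated polynomial algebras over $\R$, $\C$ and $\HH$, and for two further algebras, of dimensions four and eight.
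\end{abstract}

\section{Introduction}

The dual numbers and their complex and quaternion relatives go back to Clifford \cite{Cl73}. They are used to describe rigid body motions, and to carry a quantity together with its derivative.

Principal component analysis of such data needs a singular value decomposition (SVD). Qi, Alexander, Chen, Ling and Luo \cite{QACLL22} proved that every dual complex Hermitian matrix is unitarily diagonalizable, that every dual complex matrix has an SVD, and that the truncated SVD is optimal in a Frobenius norm with dual number values. Related theorems hold over the dual numbers \cite{Gu22a} and the dual quaternions \cite{LHQ22,QL23}. They are sensitive to the algebra and to its conjugation. If the conjugate of the dual unit $\epsilon$ is taken to be $-\epsilon$, then $2\times2$ blocks appear over the dual numbers \cite{Gu22a}. They also appear over the noncommutative dual complex numbers of planar kinematics \cite{MKO14,QL21}.

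This raises the question of which number systems have an SVD. We answer it for all finite dimensional unital associative real algebras with involution. For local algebras, in which every element is invertible or nilpotent, the answer is as follows. Every matrix has an SVD if and only if the algebra is obtained from $\F\in\{\R,\C,\HH\}$, with its usual conjugation, by adjoining one element $\pi$ with $\pi^d=0$, $d\ge1$, in one of these ways:
\begin{itemize}
\item[(a)] $\F=\R$, $\C$ or $\HH$, the element $\pi$ is central, and $\pi^*=\pi$;
\item[(b)] $\F=\C$, $\pi a=\bar a\pi$ for $a\in\C$, and $\pi^*=\pi$;
\item[(c)] $\F=\HH$, the element $\pi$ is central, and $\pi^*=-\pi$.
\end{itemize}
For general algebras, ten families arise besides the classical matrix algebras. Unless the algebra is a product of these, it is impossible even to split all $n\times n$ matrices into blocks of size $o(n)$.

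The closest general results are the following. Hoyos and Kileel \cite{HK26} develop the SVD and an Eckart-Young theorem over very proper $*$-algebras. That positivity condition excludes the dual numbers, where $\epsilon^*\epsilon=0$. Gutin \cite{Gu22b,Gu26} proves spectral theorems over Clifford algebras with one null generator, shows that classical matrix factorizations are encoded in such theorems, and describes algebras with involution by signed quivers. Members of our list whose radical has square zero occur in his work. See also Yao and Hou \cite{YH26} for variants of Hermitian dual quaternion matrices. The existence of the SVD in case (a) is essentially Rellich's theorem \cite{Re37}. To our knowledge, the completeness of the list, the dichotomy, the treatment of all ten families at every order of nilpotency, and the failure of the Eckart-Young theorem in cases (b) and (c) for $d\ge3$ are new.

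We use several classical ideas. The existence proof adapts formal perturbation theory to a reflection symmetry. The converse uses a parameter count, as in Tits' argument for Gabriel's theorem \cite{Ga72} and in the study of unitary representations of quivers \cite{Se98}. The ten families correspond to Wall's ten graded division algebras \cite{Wa64}, and we label them by the ten symmetry classes of Altland and Zirnbauer \cite{AZ97}.

In the next section, we define the algebras of our list. In Section 3, we decompose matrices over them. In Section 4, we find the obstructions to such decompositions. The classification theorem is proved in Section 5. In Section 6, we determine which local algebras with an SVD satisfy an Eckart-Young like theorem. Examples are given in Section 7.

Throughout the paper, an algebra is nonzero, finite dimensional, unital and associative over $\R$, unless it is explicitly a polynomial algebra. Complex algebras are regarded as real algebras. The letter $\F$ stands for $\R$, $\C$ or $\HH$, and $\dim$ is the real dimension.

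\section{Real $*$-Algebras}

\subsection{Matrices over a $*$-Algebra}

A $*$-algebra is an algebra $\K$ with an $\R$-linear map $a\mapsto a^*$ such that $a^{**}=a$ and $(ab)^*=b^*a^*$. For $A=(a_{ij})\in\K^{m\times n}$, let $A^*=(a_{ji}^*)$. We write $M_n(\K)=\K^{n\times n}$. A square matrix $U$ is unitary if $U^*U=I$, which implies $UU^*=I$. A matrix $H$ is Hermitian if $H^*=H$. A projection is a Hermitian idempotent.

An \emph{SVD} of $A$ is a pair of unitary matrices $U,V$ such that $U^*AV$ is rectangular diagonal. We impose no condition on the diagonal entries unless we say so.

A matrix is \emph{$b$-block diagonal} if it equals $\diag(A_1,\dots,A_s)$, where each $A_i$ has at most $b$ rows and at most $b$ columns. Blocks without rows or without columns are allowed. Let $\bs(n)$ be the least $b$ such that every matrix $A$ over $\K$ with at most $n$ rows and at most $n$ columns has a $b$-block diagonal form $U^*AV$, with $U$ and $V$ unitary. Define $\bh(n)$ in the same way for Hermitian matrices, with $U=V$ and with square blocks. Both functions are nondecreasing.

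Matrices and Hermitian matrices lift along surjective $*$-homomorphisms. Hence, neither function increases when $\K$ is replaced by a $*$-quotient, and the existence of SVDs or of unitary diagonalizations passes to $*$-quotients.

We call a $*$-algebra \emph{standard} if it is $*$-isomorphic to a product $\prod_iM_{r_i}(\F_i)$ with conjugate transposition. A projection in a standard algebra has a rank in each factor. These ranks form its rank vector, and their sum is its rank. We use the following facts of linear algebra in standard algebras.
\begin{itemize}
\item Every right ideal is generated by a unique projection.
\item Every partial isometry extends to a unitary element.
\item Two families of mutually orthogonal projections with the same rank vectors are conjugate by one unitary element.
\item Commuting Hermitian elements have a joint spectral decomposition with real eigenvalues.
\end{itemize}

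The radical of $\K$ is denoted by $\J$. It is a nilpotent ideal, and $\J^*=\J$. The algebra $\K$ is local if $\K/\J$ is a division algebra.

\subsection{Elementary Algebras}

We call a $*$-algebra \emph{elementary} if it is $*$-isomorphic to one of the following.

\medskip\noindent
\textbf{Type 0.} The standard algebra $M_r(\F)$, where $r\ge1$.

\medskip\noindent
\textbf{Type I.} The algebra $M_r(\LL)$, where $r\ge1$, $d\ge2$, and
\begin{equation}\label{eL}
\LL=\F\oplus\F\pi\oplus\cdots\oplus\F\pi^{d-1},\qquad \pi^d=0,\quad \pi a=\sigma(a)\pi,\quad a^*=\bar a,\quad \pi^*=\kappa\pi
\end{equation}
for $a\in\F$. Here, $(\F,\sigma,\kappa)$ is one of the seven triples in the table below. The last two columns are explained in Section 2.3.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
class & $\F$ & $\sigma(a)$ & $\kappa$ & $\Delta$ & $u$\\\hline
\cl{AI} & $\R$ & $a$ & $+1$ & $\R\times\R$ & $(1,-1)$\\
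\cl{A} & $\C$ & $a$ & $+1$ & $\C\times\C$ & $(1,-1)$\\
\cl{AII} & $\HH$ & $a$ & $+1$ & $\HH\times\HH$ & $(1,-1)$\\
\cl{CI} & $\C$ & $\bar a$ & $+1$ & $M_2(\R)$ & $\diag(1,-1)$\\
\cl{C} & $\HH$ & $a$ & $-1$ & $M_2(\C)$ & $\sqrt{-1}\,I_2$\\\hline
\cl{D} & $\R$ & $a$ & $-1$ & $\C$ & $\ii$\\
\cl{DIII} & $\C$ & $\bar a$ & $-1$ & $\HH$ & $\jj$\\\hline
\end{tabular}
\end{center}

\noindent
\textbf{Type II.} Let $r_1,r_2\ge1$, let $d\ge3$ be odd, and let $d_1,d_2\in\{d-1,d+1\}$. Take the block matrices
\begin{equation}\label{eII}
\begin{bmatrix}X_{11}(t)&X_{12}(t)\\X_{21}(t)&X_{22}(t)\end{bmatrix},\qquad X_{ij}(t)\in\F[t]^{r_i\times r_j},
\end{equation}
whose diagonal blocks are even in $t$ and whose off-diagonal blocks are odd in $t$. Reduce $X_{ii}$ modulo $t^{d_i}$, and reduce $X_{12}$ and $X_{21}$ modulo $t^d$. The variable $t$ is central, and the involution is conjugate transposition with $t^*=t$. For $\F=\R,\C,\HH$, the class is \cl{BDI}, \cl{AIII}, \cl{CII}, respectively.

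\medskip
The dual complex numbers of \cite{QACLL22} are the algebra of class \cl{A} with $r=1$ and $d=2$. We refer to \cl{AI}, \cl{A}, \cl{AII}, \cl{CI} and \cl{C} as \emph{the first five classes}.

\subsection{A Polynomial Model}

Let $\M$ be a standard algebra, and let $\theta$ be a $*$-automorphism of $\M$ with $\theta^2=\mathrm{id}$. It acts on matrices entrywise. We call $X$ even if $\theta(X)=X$, and odd if $\theta(X)=-X$. Define
\begin{equation}\label{emodel}
\Lambda_d(\M)=\Big\{\sum_{s=0}^{d-1}X_st^s:\ X_s\in\M,\ \theta(X_s)=(-1)^sX_s\Big\}\subset\M[t]/(t^d),
\end{equation}
where $t$ is central and $t^*=t$. Thus, its elements satisfy $X(-t)=\theta(X(t))$.

For Type I, let $\Delta=\F\oplus\F u$, where $ua=\sigma(a)u$, $u^2=\kappa$ and $u^*=\kappa u$. The table identifies $\Delta$ with a standard algebra, using the usual embeddings $\C\subset M_2(\R)$ and $\HH\subset M_2(\C)$. Let $\theta(a+bu)=a-bu$. Then $\pi\mapsto ut$ identifies $M_r(\LL)$ with $\Lambda_d(\M)$, where $\M=M_r(\Delta)$.

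A Type II algebra is a $*$-quotient of $\Lambda_{d+1}(\M)$, where $\M=M_{r_1+r_2}(\F)$ and $\theta$ is conjugation by $\diag(I_{r_1},-I_{r_2})$.

In both cases, the even part $\cS$ of $\M$ is a standard subalgebra of the elementary algebra. It is $M_r(\F)$ for Type I, and $M_{r_1}(\F)\times M_{r_2}(\F)$ for Type II. For Type 0, let $\cS$ be the whole algebra.

To distinguish the two ranks of an even projection, we call its rank in $M_n(\M)$ its \emph{length}, and keep the word rank for $M_n(\cS)$. The identity of $\Delta$ has length two in the first five classes, and length one in the classes \cl{D} and \cl{DIII}. Hence, for an even projection $P$,
\begin{equation}\label{elength}
\mathrm{length}(P)=\begin{cases}2\,\rank(P)&\text{in the first five classes},\\ \rank(P)&\text{in the other five classes}.\end{cases}
\end{equation}

\section{Unitary Decomposition over Elementary Algebras}

We first make the coefficients of a Hermitian element commute, while preserving its symmetries.

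\begin{Prop}\label{pcomm}
Suppose that $H=\sum_sH_st^s\in\Lambda_d(\M)$ is Hermitian. Then there is a unitary $U\in\Lambda_d(\M)$ such that the coefficients of $U^*HU$ commute with each other. If $\Gamma\in\M$ is even, Hermitian and unitary, and $\Gamma H\Gamma=-H$, then $U$ may be chosen to commute with $\Gamma$.
\end{Prop}
\begin{proof}
Assume that $H_0,\dots,H_{s-1}$ commute with all coefficients. We achieve the same for $H_s$. Let $\mathcal Z$ be the commutant of $H_0,\dots,H_{s-1}$ in $\M$. It is a $*$-subalgebra which contains all coefficients. It is invariant under $\theta$ and under $X\mapsto\Gamma X\Gamma$.

The operator $\delta(X)=H_sX-XH_s$ on $\mathcal Z$ is self-adjoint for the real Frobenius inner product. Thus, $\mathcal Z=\ker\delta\oplus\mathrm{im}\,\delta$. Each of the maps $*$, $\theta$ and $X\mapsto\Gamma X\Gamma$ commutes with $\delta$ up to sign, and so preserves both summands.

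For $j=1,\dots,d-1-s$ in turn, let $Y$ be the component of $H_{s+j}$ in $\mathrm{im}\,\delta$. Let $X$ be the unique element of $\mathrm{im}\,\delta$ with $\delta(X)=-Y$. Applying the three maps to this equation, and using uniqueness, we have
$$X^*=-X,\qquad\theta(X)=(-1)^jX,\qquad\Gamma X\Gamma=X.$$
Hence, $\exp(t^jX)$ is a unitary element of $\Lambda_d(\M)$ which commutes with $\Gamma$. Replace $H$ by $\exp(-t^jX)H\exp(t^jX)$. Since $X\in\mathcal Z$, all coefficients stay in $\mathcal Z$, and those of degree less than $s+j$ do not change. The coefficient $H_{s+j}$ becomes $H_{s+j}+\delta(X)\in\ker\delta$. After these steps, $H_s$ commutes with all coefficients. The conclusion follows by induction on $s$.
\end{proof}

The next theorem splits a matrix into pieces of rank at most two.

\begin{Thm}\label{tpieces}
Suppose that $\K$ is elementary and $A\in\K^{m\times n}$. Then there are unitary matrices $U$ and $V$, mutually orthogonal projections $P_\nu\in M_m(\cS)$, and mutually orthogonal projections $Q_\nu\in M_n(\cS)$, such that
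$$U^*AV=\sum_\nu A_\nu,\qquad A_\nu=P_\nu A_\nu Q_\nu,\qquad \rank(P_\nu)=\rank(Q_\nu)\in\{1,2\}.$$
For Type 0 and for the first five classes, all these ranks are one.

If $A$ is Hermitian, we may take $U=V$, $P_\nu=Q_\nu$ and $\sum_\nu P_\nu=I$. For Type II, we may then also require that each $P_\nu$ of rank two has the rank vector $(1,1)$.
\end{Thm}
\begin{proof}
Type 0 is classical. Otherwise, by lifting $A$, we may assume that $\K$ is one of the algebras $\Lambda_d(\M)$ of Section 2.3. For a real polynomial $\lambda$, write $\lambda^-(t)=\lambda(-t)$.

First, let $A=H$ be Hermitian. By Proposition \ref{pcomm}, applied to $M_n(\M)$, we may assume that its coefficients commute. Their joint spectral decomposition is
\begin{equation}\label{espec}
H=\sum_\lambda\lambda(t)E_\lambda .
\end{equation}
Here, $\lambda$ runs over the real polynomials of degree less than $d$, and the $E_\lambda\in M_n(\M)$ are mutually orthogonal projections with sum $I$, almost all zero. By the uniqueness of this decomposition, $\theta(E_\lambda)=E_{\lambda^-}$.

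If $\lambda^-=\lambda$, then $E_\lambda$ is even, and we split it into even projections of rank one. For each pair $\lambda\ne\lambda^-$, split $E_\lambda$ into projections $G$ of length one. Each $G$ gives a piece $\lambda G+\lambda^-\theta(G)$, supported on the even projection $P=G+\theta(G)$ of length two. The claims about ranks follow from (\ref{elength}). For Type II, the odd Hermitian element $G-\theta(G)$ has off-diagonal blocks $Z$ and $Z^*$ with respect to the grading. Its square is $P=\diag(ZZ^*,Z^*Z)$. Thus, $P$ has the rank vector $(1,1)$.

Now, let $A$ be arbitrary. Apply Proposition \ref{pcomm} to
$$H=\begin{bmatrix}O&A\\A^*&O\end{bmatrix},\qquad\Gamma=\begin{bmatrix}I_m&O\\O&-I_n\end{bmatrix}.$$
The unitary matrix obtained has the form $\diag(U,V)$. Replacing $A$ by $U^*AV$, we have (\ref{espec}), and in addition $\Gamma E_\lambda\Gamma=E_{-\lambda}$. For $\lambda\ne0$, it follows that
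$$E_\lambda-E_{-\lambda}=\begin{bmatrix}O&W_\lambda\\W_\lambda^*&O\end{bmatrix},\qquad E_\lambda+E_{-\lambda}=\begin{bmatrix}W_\lambda W_\lambda^*&O\\O&W_\lambda^*W_\lambda\end{bmatrix}$$
for a partial isometry $W_\lambda\in\M^{m\times n}$. We have $W_{-\lambda}=-W_\lambda$ and $\theta(W_\lambda)=W_{\lambda^-}$. If $\mu\ne\pm\lambda$, then $W_\lambda$ and $W_\mu$ have orthogonal initial projections and orthogonal final projections. Moreover, $A=\sum\lambda W_\lambda$, with one term for each pair $\{\lambda,-\lambda\}$.

If $\lambda^-=\pm\lambda$, then $W_\lambda$ is even or odd. Split the even projection $W_\lambda^*W_\lambda$ into even projections $Q$ of rank one. Each $Q$ gives a piece
\begin{equation}\label{epiece1}
\lambda W_\lambda Q.
\end{equation}
The projection $P=W_\lambda QW_\lambda^*$ is even and has the same length as $Q$, so it has rank one.

If $\lambda^-\ne\pm\lambda$, we treat the terms of $\lambda$ and $\lambda^-$ together. Split $W_\lambda^*W_\lambda$ into projections $G$ of length one. Each $G$ gives a piece
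\begin{equation}\label{epiece2}
\lambda W_\lambda G+\lambda^-\theta(W_\lambda G),
\end{equation}
with $Q=G+\theta(G)$ and $P=W_\lambda GW_\lambda^*+\theta(W_\lambda GW_\lambda^*)$. These are even projections of length two, and (\ref{elength}) applies again. All pieces satisfy the symmetry in (\ref{emodel}), so they are matrices over $\K$. This completes the proof.
\end{proof}

It remains to fit the pieces into the rows and columns of a matrix over $\K$.

\begin{Thm}\label{tpos}
\begin{itemize}
\item[(i)] If $\K$ is a product of elementary algebras, then $\bs$ and $\bh$ are bounded.
\item[(ii)] For Type 0 and for the first five classes, every Hermitian matrix is unitarily diagonalizable, and every matrix has an SVD with Hermitian diagonal entries. In the first five classes with $r=1$, these entries may be taken to be real polynomials in $\epsilon$, where $\epsilon=\ii\pi$ in the class \cl{C}, and $\epsilon=\pi$ otherwise.
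\item[(iii)] For the classes \cl{D} and \cl{DIII} with $r$ even, every Hermitian matrix is unitarily diagonalizable, and every matrix has an SVD.
\item[(iv)] For Type II, every Hermitian matrix is unitarily diagonalizable.
\end{itemize}
\end{Thm}
\begin{proof}
(i) Apply Theorem \ref{tpieces} in each factor. Let $\cS$ be the product of the standard subalgebras, and let $\mathbf r$ be the rank vector of its identity. Add zero pieces, in which one of $P_\nu,Q_\nu$ has rank one and the other is zero, until $\sum P_\nu=I_m$ and $\sum Q_\nu=I_n$.

The shape of a piece is the pair of rank vectors of $P_\nu$ and $Q_\nu$. The possible shapes $\tau$ form a finite set which depends only on $\K$. By Gordan's lemma, the nonnegative integer solutions $((z_\tau),a,c)$ of
$$\sum_\tau z_\tau\tau=(a\mathbf r,c\mathbf r)$$
form a finitely generated monoid. Let $b$ bound $a$ and $c$ on its generators. Our pieces give a solution with $(a,c)=(m,n)$. Hence, they can be partitioned into groups of total shapes $(a\mathbf r,c\mathbf r)$ with $a,c\le b$. Unitary matrices over $\cS$ move these groups to consecutive $a\times c$ diagonal blocks. For a Hermitian matrix, we have $a=c$ and use the same unitary matrix on both sides.

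(ii) Type 0 is classical. In the first five classes, regard $A$ as an $mr\times nr$ matrix over $\LL$. Unitary matrices over $\F$ move $P_\nu$ and $Q_\nu$ to the $\nu$th coordinate projections. The result is diagonal over $\LL$, and hence over $M_r(\LL)$. In the Hermitian case, this is a unitary similarity.

We now normalize the diagonal entries of the SVD. Write $\epsilon=w_0t$, where $w_0=\ii u$ in the class \cl{C}, and $w_0=u$ otherwise. Then $w_0^*=w_0$ and $w_0^2=1$. An entry from (\ref{epiece1}) is $\lambda w$, where $w\in\Delta$ is unitary and has the same parity as $\lambda$. Multiplication by an element of $\F$ of modulus one turns it into $\lambda$ or $\lambda w_0$, that is, into $\lambda(\epsilon)$.

An entry from (\ref{epiece2}) is $\lambda w+\lambda^-\theta(w)$, where $w+\theta(w)\in\F$ has modulus one. Multiplying on the left by its conjugate, we obtain
$$\frac{\lambda+\lambda^-}2+\frac{\lambda-\lambda^-}2\,w_1,\qquad w_1=w^*w-\theta(w^*w).$$
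Here, $w_1$ is odd, Hermitian and unitary. In the classes \cl{AI}, \cl{A} and \cl{AII}, this forces $w_1=\pm w_0$. In the class \cl{CI}, we have $w_1=a^2u=aua^*$ for some $a\in\C$ with $|a|=1$. In the class \cl{C}, we have $w_1=au$ for a pure unit quaternion $a$, and $a$ is conjugate to $\ii$. Thus, after conjugation by an element of $\F$ of modulus one, the entry is $\lambda(\pm\epsilon)$.

(iii) Proceed as in (ii), and place the pieces of rank two first. Since $r$ is even, each piece lies within one diagonal $r\times r$ block.

(iv) A Hermitian matrix of order $n$ has at most $n\min\{r_1,r_2\}$ pieces of rank two. Assign at most $\min\{r_1,r_2\}$ of them to each diagonal position. Then complete each position to the rank vector $(r_1,r_2)$ with pieces of rank one. A unitary similarity over $\cS$ realizes this assignment.
\end{proof}

\section{Obstructions to Unitary Decomposition}

We say that $\K$ \emph{has large blocks} if there is $c>0$ such that $\bs(n)\ge cn$ and $\bh(n)\ge cn$ for all $n$. Since both functions are nondecreasing and at least one, it suffices to prove such bounds for the large multiples of a fixed integer.

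\subsection{The Semisimple Part}

\begin{Prop}\label{pss}
If $\K/\J$ is not standard, then $\K$ has large blocks.
\end{Prop}
\begin{proof}
We may replace $\K$ by the semisimple algebra $\cS=\K/\J$.

Suppose that $X^*X=O$ for a nonzero matrix $X$ over $\cS$. We may assume that $X$ is square, of order $n_0$. By semisimplicity, $X=XYX$ for some $Y$. Then $E=XY$ is a nonzero idempotent with $E^*E=O$. Let $G=E-\frac12EE^*$. Direct calculation gives
$$G^2=G,\qquad GE=E,\qquad G^*G=GG^*=O.$$
Let $Z$ be the real nilpotent Jordan block of order $N$. Then $H=Z\otimes G+Z^\top\otimes G^*$ is Hermitian, of order $Nn_0$, and $H^{N-1}\ne O=H^N$. If $U^*HV$ is $b$-block diagonal, then $H^2=H^*H$ is similar to a block diagonal matrix with square blocks of order at most $b$. A nilpotent matrix of order at most $b$ over $\cS$ has nilpotency index at most $b\dim\cS$. Hence, $N\le2b\dim\cS$, and $\cS$ has large blocks.

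Now, suppose that $X^*X=O$ implies $X=O$ for all matrices over $\cS$. We recall why $\cS$ is then standard. For an idempotent $e$, the element $z=1+(e-e^*)^*(e-e^*)$ is invertible, since $zy=0$ implies $y^*zy=0$ and thus $y=0$. We have $ez=ze=ee^*e$. It follows that $ee^*z^{-1}$ is a projection which generates $e\cS$. Hence, $1$ is a sum of orthogonal projections which are primitive idempotents.

For each such projection $e$, the division algebra $e\cS e$ is $\R$, $\C$ or $\HH$. Its involution is the usual one. Indeed, any other involution fixes an element $y$ with $y^2=-e$, and then $e^*e+y^*y=0$. If $e$ and $e'$ lie in the same simple factor and $0\ne x\in e\cS e'$, then $x^*x$ is a real multiple of $e'$. The multiple is positive by our assumption. After rescaling, $x^*x=e'$ and $xx^*=e$. This gives matrix units with $e_{ij}^*=e_{ji}$ in each simple factor. Thus, $\cS$ is standard.
\end{proof}

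\subsection{The Infinitesimal Part}

Assume now that $\K/\J$ is standard. By a theorem of Taft \cite{Ta57}, a finite dimensional algebra of characteristic zero has a subalgebra complementary to its radical which is invariant under any given finite group of automorphisms and anti-automorphisms. Thus,
$$\K=\cS\oplus\J,\qquad\cS=\prod_iM_{r_i}(\F_i),$$
where $\cS$ is a standard $*$-subalgebra. Let $e_i$ be the first diagonal matrix unit of the $i$th factor. Put
$$\V=\J/\J^2,\qquad f_i=\dim\F_i,\qquad v_{ij}=\dim e_i\V e_j=v_{ji}.$$

\begin{Prop}\label{pcount}
Suppose that $\K/\J$ is standard and that $\K$ does not have large blocks. Then
\begin{equation}\label{evalence}
\text{for each $i$, at most one $j$ has $v_{ij}\ne0$, and for this $j$ we have $v_{ij}=f_i=f_j$.}
\end{equation}
\end{Prop}
\begin{proof}
We first show that
\begin{equation}\label{etits}
v(\mathbf x):=\sum_{i,j}v_{ij}x_ix_j\ \le\ \sum_if_ix_i^2=:f(\mathbf x)
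\end{equation}
for all nonnegative integer vectors $\mathbf x$. Suppose that $v(\mathbf x)>f(\mathbf x)$. We prove that $\K/\J^2=\cS\oplus\V$ has large blocks, which is a contradiction. Over this algebra, unitary matrices act on $\V^{n\times n}$ only through their $\cS$-parts, and these parts are unitary.

Call the diagonal matrix units of $M_n(\cS)=\prod_iM_{nr_i}(\F_i)$ slots. A matrix in $\V^{n\times n}$ is an array indexed by slots, whose entries between slots of the factors $i$ and $j$ lie in $e_i\V e_j$. Let $n=N\max_ix_i$, and let $P$ be a sum of slots, with $Nx_i$ slots in the factor $i$. Let $\mathcal A=P\V^{n\times n}P$, let $\mathcal A_{\rm h}$ be its Hermitian part, and let $\mathcal G$ be the unitary group of $PM_n(\cS)P$. Then
\begin{equation}\label{edims}
\dim\mathcal A=v(\mathbf x)N^2,\quad\dim\mathcal A_{\rm h}=\tfrac12v(\mathbf x)N^2+O(N),\quad\dim\mathcal G=\tfrac12f(\mathbf x)N^2+O(N).
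\end{equation}

Let $b=\bs(n)$ and $\rho=\sum_ir_i$. Call an array sparse if it has at most $nb\rho^2$ nonzero entries. Every $b$-block diagonal matrix is sparse. We claim that each $A\in\mathcal A$ equals $U_1BV_1^*$ for some $U_1,V_1\in\mathcal G$ and some sparse $B\in\mathcal A$.

For $B\in\V^{n\times n}$, define the projection $q(B)$ by
$$\{X\in M_n(\cS):BX=O\}=(I-q(B))M_n(\cS).$$
Then $B=Bq(B)$ and $q(U^*BV)=V^*q(B)V$ for unitary $U,V$ over $\cS$. Also, $q(A)\le P$. If $B$ is block diagonal, the above right ideal is invariant under left multiplication by the projections onto the column blocks. Hence, $q(B)$ is block diagonal too.

Choose $B=U^*AV$ to be $b$-block diagonal. Multiplying $V$ by a block diagonal unitary matrix, we make $q(B)$ a sum of slots. Its rank in the factor $i$ is at most $Nx_i$. Multiplying $V$ further by a permutation of the slots within each factor, we obtain $q(B)\le P$, and $B$ remains sparse. Now, $Vq(B)=q(A)Vq(B)$ is a partial isometry in $PM_n(\cS)P$. It extends to some $V_1\in\mathcal G$, and $BV^*=BV_1^*$. The same argument on the left gives $U_1$, and puts $B$ in $\mathcal A$. This proves the claim.

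The sparse elements of $\mathcal A$ form a finite union of subspaces of dimension at most $nb\rho^2\dim\V$. A vector space is not covered by finitely many smooth images of manifolds of smaller dimension. Hence,
$$\dim\mathcal A\le2\dim\mathcal G+n\,\bs(n)\rho^2\dim\V.$$
For a Hermitian matrix and $b=\bh(n)$, the operations on the two sides may be taken to be the same. This gives
$$\dim\mathcal A_{\rm h}\le\dim\mathcal G+n\,\bh(n)\rho^2\dim\V.$$
By (\ref{edims}), both $\bs(n)$ and $\bh(n)$ are at least a positive multiple of $N$ for large $N$. This proves (\ref{etits}).

By homogeneity and continuity, (\ref{etits}) holds for all nonnegative real vectors. Thus, the symmetric nonnegative matrix $(v_{ij}/\sqrt{f_if_j})$ has spectral norm at most one, and each of its rows has Euclidean norm at most one. On the other hand, $e_i\V e_j$ is a vector space over $\F_i$ and over $\F_j$. So $v_{ij}\ne0$ implies $v_{ij}\ge\max\{f_i,f_j\}$. This proves (\ref{evalence}).
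\end{proof}

Condition (\ref{evalence}) concerns only $\K/\J^2$. The next proposition shows that it determines the form of $\K$.

\begin{Prop}\label{pstruct}
Suppose that $\K/\J$ is standard and that (\ref{evalence}) holds. Then $\K$ is a product of elementary algebras.
\end{Prop}
\begin{proof}
The algebra $\cS\otimes_\R\cS^{\rm op}$ is semisimple. Hence, there is an $\cS$-bimodule projection $\phi$ of $\J$ onto $\J^2$. Replace $\phi(x)$ by $\frac12(\phi(x)+\phi(x^*)^*)$. Then $\W=\ker\phi$ is a $*$-invariant bimodule isomorphic to $\V$. As $\J$ is nilpotent, $\cS$ and $\W$ generate $\K$.

Join $i$ and $j$ if $v_{ij}\ne0$. For a connected component of this graph, the sum of the identities of the corresponding factors of $\cS$ commutes with $\cS$ and $\W$. It is therefore a central projection of $\K$. Thus, we may assume that the graph is connected. By (\ref{evalence}), there are three cases.

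\emph{One vertex without a loop.} Then $\W=0$, and $\K$ is of Type 0.

\emph{One vertex with a loop.} The matrix units of $\cS=M_r(\F)$ give a $*$-isomorphism $\K\cong M_r(\LL)$, where $\LL=e_1\K e_1$ is generated by $\F$ and $\W_0=e_1\W e_1$. The space $\W_0$ has dimension one over $\F$ on each side. For $0\ne\pi\in\W_0$, we therefore have $\pi a=\sigma(a)\pi$, where $\sigma$ is an $\R$-automorphism of $\F$.

If $\F=\R$ or $\HH$, then $\sigma$ is inner, and we may choose $\pi$ to commute with $\F$. The elements of $\W_0$ which commute with $\F$ form the $*$-invariant line $\R\pi$. Hence, $\pi^*=\pm\pi$. If $\F=\C$ and $\sigma$ is the identity, then $*$ is conjugate linear on $\W_0$, and we may choose $\pi^*=\pi$. If $\F=\C$ and $\sigma(a)=\bar a$, then $*$ is complex linear on $\W_0$, and $\pi^*=\pm\pi$. These are the seven triples of the table.

Let $d$ be the nilpotency index of $\pi$. The spaces $\F\pi^s$, $s<d$, span $\LL$. Their sum is direct, since a relation with lowest degree $s$ would say that an invertible element annihilates $\pi^s$. Thus, $\K$ is of Type I.

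\emph{Two vertices joined by an edge.} Choose $0\ne x\in e_1\W e_2$. Then $e_1\W e_2=\F_1x=x\F_2$. The equation $xa=\varphi(a)x$ defines an $\R$-algebra isomorphism $\varphi:\F_2\to\F_1$. Such an isomorphism preserves conjugation, so $ax^*=x^*\varphi(a)$. Let $\F=\F_2$. Consider the polynomial matrices (\ref{eII}) with $r_1=r_2=1$, before reduction, and let $E_{ij}$ be the matrix units. The assignments
\begin{align*}
at^{2s}E_{11}&\mapsto\varphi(a)(xx^*)^s,& at^{2s+1}E_{12}&\mapsto\varphi(a)(xx^*)^sx,\\
at^{2s+1}E_{21}&\mapsto a(x^*x)^sx^*,& at^{2s}E_{22}&\mapsto a(x^*x)^s
\end{align*}
define a $*$-homomorphism onto $(e_1+e_2)\K(e_1+e_2)$. Its kernel is the sum of its four corners. As in the previous case, if a polynomial in one corner is mapped to zero, then so is its lowest term. Hence, the $(i,j)$ corner of the kernel is spanned by the monomials of degree at least some $d_{ij}$, where $d_{11}$ and $d_{22}$ are even, and $d_{12}=d_{21}=d$ is odd. Multiplication by $x$ and $x^*$ shows that $|d_{ii}-d|\le1$. Since $x\ne0$, we have $d\ge3$. Finally, the matrix units of $\cS$ identify $\K$ with the block matrices whose $(i,j)$ block is an $r_i\times r_j$ matrix over $e_i\K e_j$. Thus, $\K$ is of Type II.
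\end{proof}

\subsection{Obstructions for Elementary Algebras}

\begin{Prop}\label{pneg}
\begin{itemize}
\item[(i)] In the classes \cl{D} and \cl{DIII} with $r$ odd, some $2\times2$ Hermitian matrix is not unitarily diagonalizable, and some $2\times2$ matrix has no SVD.
\item[(ii)] In the classes \cl{D} and \cl{DIII} with any $r$, some $1\times1$ matrix has no SVD with a Hermitian diagonal entry.
\item[(iii)] A Type II algebra has a left ideal which is not principal, and some $2\times1$ matrix over it has no SVD.
\end{itemize}
\end{Prop}
\begin{proof}
We may pass to $\K/\J^2$. In the classes \cl{D} and \cl{DIII}, we have $(Z\pi)^*=-Z^\top\pi$ for a matrix $Z$ over $\F$. Thus, $Z\pi$ is Hermitian if and only if $Z$ is skew-symmetric. Multiplication of $Z\pi$ by invertible matrices preserves the rank of $Z$.

(i) Take $Z$ skew-symmetric and invertible, of order $2r$. Regard $Z\pi$ as a $2\times2$ matrix over $M_r(\LL)$. A unitary diagonalization would give an invertible direct sum of two skew-symmetric matrices of odd order $r$. This is impossible. The matrix $A=I+Z\pi$ has no SVD, since an SVD would diagonalize $A^*A=I+2Z\pi$.

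(ii) Take $Z\pi\in M_r(\LL)$, where $Z$ has rank one. No skew-symmetric matrix has rank one.

(iii) Let $e=\diag(I_{r_1},O)$, and take $0\ne x\in e\J(1-e)$. The left ideal $\mathcal I=\K e\oplus\K x$ satisfies $e(\mathcal I/\J\mathcal I)\cong e\cS\oplus\cS x$. This has dimension greater than $\dim e\cS$. If $\mathcal I$ were principal, then $\mathcal I/\J\mathcal I$ would be a quotient of the left module $\cS$, a contradiction. An SVD of the column with entries $e$ and $x$ would make $\mathcal I$ principal.
\end{proof}

\section{The Classification Theorem}

We now have the main theorem. Products are taken in the sense of $*$-algebras.

\begin{Thm}\label{tmain}
Suppose that $\K$ is a nonzero finite dimensional unital associative real $*$-algebra.
\begin{itemize}
\item[(i)] If $\K$ is a product of elementary algebras, then $\bs$ and $\bh$ are bounded. Otherwise, there is $c>0$ such that $\bs(n)\ge cn$ and $\bh(n)\ge cn$ for all $n$.
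\item[(ii)] Every Hermitian matrix over $\K$ is unitarily diagonalizable if and only if $\K$ is a product of elementary algebras in which $r$ is even for each factor of class \cl{D} or \cl{DIII}.
\item[(iii)] Every matrix over $\K$ has an SVD if and only if $\K$ is a product as in (ii) which has no factor of Type II.
\item[(iv)] Every matrix over $\K$ has an SVD with Hermitian diagonal entries if and only if $\K$ is a product of algebras of Type 0 and of the classes \cl{AI}, \cl{A}, \cl{AII}, \cl{CI} and \cl{C}.
\end{itemize}
\end{Thm}
\begin{proof}
Part (i) follows from Theorem \ref{tpos}(i) and Propositions \ref{pss}, \ref{pcount} and \ref{pstruct}. Each of the properties in (ii), (iii) and (iv) implies that $\bh$ or $\bs$ is identically one. By (i), $\K$ is then a product of elementary algebras. Each property holds for a product if and only if it holds for all factors. For the elementary algebras, it is decided by Theorem \ref{tpos} and Proposition \ref{pneg}.
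\end{proof}

In particular, the existence of all SVDs implies that all Hermitian matrices are unitarily diagonalizable. The converse is false.

\begin{Cor}\label{clocal}
Every matrix over a local $*$-algebra has an SVD if and only if the algebra is $\R$, $\C$ or $\HH$ with the usual conjugation, or an algebra (\ref{eL}) of one of the first five classes. In this case, the diagonal entries may be taken to be Hermitian.

Every matrix over a commutative $*$-algebra has an SVD if and only if the algebra is a product of algebras $\R[\epsilon]/(\epsilon^d)$ and $\C[\epsilon]/(\epsilon^d)$, $d\ge1$, with conjugation of the coefficients as the involution.
\end{Cor}
\begin{proof}
A local algebra has only one factor, and this factor has $r=1$. In a commutative algebra, all factors have $r=1$, and the classes \cl{AII}, \cl{CI} and \cl{C} cannot occur. Now apply Theorem \ref{tmain}(iii) and (iv).
\end{proof}

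If we are free to choose the involution, the criterion involves only the ring structure. Its necessity is familiar from the theory of elementary divisors \cite{Ka49}.

\begin{Cor}\label{cpir}
An algebra $\K$ has an involution for which every matrix has an SVD if and only if all left ideals and all right ideals of $\K$ are principal.
\end{Cor}
\begin{proof}
An SVD of a column shows that the left ideal generated by its entries is principal. Rows give the same for right ideals.

Conversely, an Artinian ring whose one-sided ideals are all principal is a finite product of matrix rings over local rings with the same property \cite[Chapter 4]{Ja43}. Let $\LL$ be one of these local algebras, with radical $\J$. By Wedderburn's principal theorem, $\LL=\F\oplus\J$. An $\F$-bimodule complement of $\J^2$ in $\J$ has dimension at most one over $\F$ on each side. As in the proof of Proposition \ref{pstruct}, $\LL$ is $\F$ or has the multiplication (\ref{eL}), where $\sigma$ is the identity or complex conjugation. Choose the usual conjugation on $\F$, and $\kappa=1$. Then Theorem \ref{tpos}(ii) applies.
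\end{proof}

\section{An Eckart-Young Like Theorem for Local Algebras}

Let $\LL$ be one of the local algebras of Corollary \ref{clocal}. We include $\F$ as $\F[\epsilon]/(\epsilon^d)$ with $d=1$. A matrix $B\in\LL^{m\times n}$ has \emph{rank at most $k$} if $B=XY$ for some $X\in\LL^{m\times k}$ and $Y\in\LL^{k\times n}$.

We associate with $A\in\LL^{m\times n}$ an ordinary matrix polynomial $A(t)$. For $\F[\epsilon]/(\epsilon^d)$, substitute $t$ for $\epsilon$. In the classes \cl{CI} and \cl{C}, substitute $ut$ for $\pi$, which gives a real or complex matrix of size $2m\times2n$. For small $t>0$, the ordinary Frobenius norm $\|A(t)\|$ is a convergent power series in $t$. Define
$$\|A\|_F=\|A(t)\|\bmod t^d\ \in\ \R[t]/(t^d).$$
We order $\R[t]/(t^d)$ lexicographically, beginning with the constant term. For dual complex matrices, these are the rank, the norm and the order of \cite{QACLL22}.

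By the triangle inequality, changing $A(t)$ by $O(t^d)$ does not change $\|A\|_F$. If $U$ is unitary, then $U(t)^*U(t)=I+O(t^d)$. Hence, $\|\cdot\|_F$ is unitarily invariant. An inequality between two power series which holds for all small $t>0$ also holds, as a weak inequality, for their truncations.

Let $A=U\diag(\mu_1,\mu_2,\dots)V^*$ be an SVD with Hermitian diagonal entries, ordered so that $\|\mu_1\|_F\ge\|\mu_2\|_F\ge\cdots$. Let $A_k$ be obtained by replacing $\mu_i$ by zero for $i>k$.

\begin{Thm}\label{tEY}
Suppose that $\LL$ is a local $*$-algebra over which every matrix has an SVD.
\begin{itemize}
\item[(i)] Let $\LL=\F[\epsilon]/(\epsilon^d)$, where $d\ge1$ and $\epsilon$ is central and Hermitian, or let $\LL$ be of class \cl{CI} or \cl{C} with $d=2$. Then
$$\|A-A_k\|_F\le\|A-B\|_F$$
for all $A$, all $k$, and all $B$ of rank at most $k$.
\item[(ii)] In the remaining cases, that is, in the classes \cl{CI} and \cl{C} with $d\ge3$, the matrix
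$$A=\begin{bmatrix}1&\pi\\\pi^*&1\end{bmatrix}$$
has no best approximation of rank at most one.
\end{itemize}
\end{Thm}
\begin{proof}
(i) By unitary invariance, we may assume that $A$ is diagonal. Let $B=XY$ have rank at most $k$.

First, let $\LL=\F[\epsilon]/(\epsilon^d)$. The $\mu_i$ are real polynomials of degree less than $d$, and $|\mu_1(t)|\ge|\mu_2(t)|\ge\cdots$ for small $t>0$. The matrix $X(t)Y(t)$ has rank at most $k$. The classical Eckart-Young theorem \cite{EY36} over $\F$ gives $\|A(t)-A_k(t)\|\le\|A(t)-X(t)Y(t)\|$. Truncation gives the conclusion.

Next, let $\LL$ be of class \cl{CI} or \cl{C} with $d=2$. Write each matrix as $M=M_0+M_1\pi$, with $M_0,M_1$ over $\F$. Then $\|M(t)\|^2=2\|M_0\|^2+2t^2\|M_1\|^2$. Hence, $\|M\|_F=\sqrt2\|M_0\|$ if $M_0\ne O$, and $\|M\|_F=\sqrt2\|M_1\|t$ otherwise. Let $\rho=\rank(A_0)$. If $k<\rho$, the conclusion is the classical theorem for $A_0$, since $\rank(B_0)\le k$.

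If $k\ge\rho$, then $\|A-A_k\|_F$ has zero constant term. So we need only consider $B_0=A_0$. Let $A_1'$ and $B_1'$ be the trailing $(m-\rho)\times(n-\rho)$ blocks of $A_1$ and $B_1$. For small $t>0$, the leading $2\rho\times2\rho$ block of $X(t)Y(t)$ is invertible, and its Schur complement is $tB_1'u+O(t^2)$. Since $X(t)Y(t)$ has rank at most $2k$, we have $\rank(B_1')\le k-\rho$ over $\F$. Now $\|A-B\|_F\ge\sqrt2\|A_1'-B_1'\|t$, and the classical theorem for $A_1'$ gives the conclusion.

(ii) In these classes, $\theta$ preserves the Frobenius norm. Thus, $\|M(t)\|^2$ is even in $t$ for every $M$. If $B$ has rank at most one, then its constant coefficient satisfies $\|I_2-B_0\|\ge1$. It follows that
$$\|A-B\|_F=c_0+c_2t^2+\cdots,\qquad c_0\ge\sqrt2,$$
with no term of degree one. For $\gamma\in\R$, take
$$B_\gamma=\begin{bmatrix}1\\\gamma\pi^*\end{bmatrix}\begin{bmatrix}1&\gamma\pi\end{bmatrix}.$$
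Since $\pi^*\pi=t^2$, we have $\|A(t)-B_\gamma(t)\|^2=4(1-\gamma)^2t^2+2(1-\gamma^2t^2)^2$. Hence,
$$\|A-B_\gamma\|_F=\sqrt2\left(1+(1-2\gamma)t^2+\cdots\right).$$
As $d\ge3$, this is strictly smaller than $\|A-B\|_F$ when $\gamma$ is large. So no $B$ is optimal.
\end{proof}

\section{Examples}

\begin{Exa}
Every product of elementary algebras satisfies $\dim\J/\J^2\le\dim\K/\J$. This inequality does not involve the involution. It fails for the hyper-dual numbers $\R[\epsilon_1,\epsilon_2]/(\epsilon_1^2,\epsilon_2^2)$. It also fails for $\C[\epsilon_1,\epsilon_2]/(\epsilon_1,\epsilon_2)^2$, which records a complex signal together with both components of its gradient on a surface. These algebras have large blocks for every involution. Thus, the theorems of \cite{QACLL22} extend to derivatives of every order in one direction, but not to first derivatives in two directions.
\end{Exa}

\begin{Exa}
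The dual quaternions have the conjugations $a+b\pi\mapsto\bar a\pm\bar b\pi$. These are of the classes \cl{AII} and \cl{C}, so both give an SVD and an Eckart-Young like theorem. For instance, in the class \cl{C},
$$\begin{bmatrix}1&\pi\\-\pi&1\end{bmatrix}=U\begin{bmatrix}1+\ii\pi&0\\0&1-\ii\pi\end{bmatrix}U^*,\qquad U=\frac1{\sqrt2}\begin{bmatrix}1&\ii\\\ii&1\end{bmatrix}.$$
By the proof of Proposition \ref{pneg}(i), the matrix on the left has no SVD in the classes \cl{D} and \cl{DIII}. The algebra of planar rigid body motions \cite{MKO14} is $\C\oplus\C\pi$, with $\pi a=\bar a\pi$ and $\pi^2=0$. It has no SVD in general when $\pi^*=-\pi$, and it always has one when $\pi^*=\pi$.
\end{Exa}

\begin{Exa}
Let $\K=Cl_{p,q,s}$ be the real Clifford algebra with $p$, $q$ and $s$ generators of square $1$, $-1$ and $0$, respectively. Then $\dim\J/\J^2=s\dim\K/\J$. Hence, for $s\ge2$, every involution gives large blocks.

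Let $s\le1$. Make the invertible generators unitary, and the null generator Hermitian. Then $\cS=Cl_{p,q,0}$ is standard. If $s=1$, the null generator acts on $\cS$ by the grade automorphism. The algebra $\cS$ is simple unless $p-q\equiv1\pmod4$, in which case this automorphism interchanges its two factors. By Proposition \ref{pstruct}, $\K$ is of Type I in the first case, and of Type II in the second. In the first case, we may change the involution so that $\kappa=1$. In the second case, Proposition \ref{pneg}(iii) and Corollary \ref{cpir} exclude an SVD for every involution.

Thus, $Cl_{p,q,s}$ has an involution for which all Hermitian matrices are unitarily diagonalizable if and only if $s\le1$. It has an involution for which all matrices have an SVD if and only if $s=0$, or $s=1$ and $p-q\not\equiv1\pmod4$.
\end{Exa}

\end{document}
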